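# Early-Stopped Mirror Descent Can Lose the Sparse Rate in Phase Retrieval with Nearly Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Rebeschini proved that early-stopped mirror descent estimates a $k$-sparse signal in $\mathbb R^n$ without small non-zero entries at the rate $\sqrt{k\log n/m}$, given sufficiently many noisy quadratic Gaussian measurements. We ask how far the sensing distribution can move from the Gaussian before this rate is lost. For large $k$, we construct such a signal and a distribution whose density is within a factor $1\pm O(k^{-1/2})$ of the Gaussian one, for which, with high probability, every iterate has error $\Omega(\sqrt{n/m})$, provided $m\ge k^{24}n^2\log^6n$. The bound holds from their initialization, in continuous time or with small steps, for all mirror maps that apply one locally strongly convex potential to every coordinate. For $k^{26}\log^6 n\le m\le n$ and their mirror map, we obtain the lower bound $m^{-1/4}$, up to powers of $k$ and $\log n$, over an explicit finite horizon. The size of the perturbation is optimal for this class of mirror maps: from the same starting point, an $\ell_1+\ell_2^2$ mirror flow retains the sparse rate, up to a factor $\log k$, under every perturbation that is smaller by a suitable constant factor.

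## 1 Introduction

Noisy sparse phase retrieval asks for an estimate of a $k$-sparse vector $\mathbf x^\star\in\mathbb R^n$ from observations
$$
Y_j=(\mathbf A_j^\top\mathbf x^\star)^2+\varepsilon_j,\qquad j=1,\dots,m. \tag{1}
$$
Sparsity improves the attainable error from order $\sqrt{n/m}$ to order $\sqrt{k\log n/m}$. It is usually exploited through a constraint [10], a penalty [2] or a thresholding step [1]. Building on [18, 19], Wu and Rebeschini [20] showed that none of these is needed for standard Gaussian sensing vectors. They run mirror descent with the hyperbolic entropy on the unregularized risk, start from a single coordinate of the support, and stop early. This attains the sparse rate if $m\gtrsim k^2$, up to logarithms, and the non-zero entries of the normalized signal are $\gtrsim k^{-1/2}$ in modulus.

There are reasons to expect that Gaussianity is inessential. The guarantees for explicit regularization in [2, 10] cover classes of sub-Gaussian designs. In sparse linear regression, early stopping succeeds under a restricted isometry condition [16, 21], and it admits a general theory for least squares [17]. For single index models, non-Gaussian covariates with a known density are treated in [7], using a quadratic surrogate loss.

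In this paper we show that the expectation is wrong. Discard an $O(k^{-1/2})$ fraction of Gaussian measurements, by a rule that depends on the signal and the sensing vectors but not on the noise. The initialization of [20] still selects the largest entry of the signal, and continuous-time mirror descent still approaches the signal. Yet, when $m\ge k^{24}n^2\log^6 n$, no stopping time gives an error below order $\sqrt{n/m}$. Replacing the hyperbolic entropy by another separable mirror map, in the sense of Section 3, does not help. We also prove a converse, which shows that for our signals the perturbation tolerated by the best such map is of the order of the initial overlap with the signal.

The closest negative results that we know concern semi-random models. There, correct additional observations create spurious local minima or spoil a spectral initialization in matrix completion [3], and defeat iterative methods for sparse recovery [9]. Small perturbations also defeat thresholding methods for sparse PCA [6]. Other limitations of implicit regularization and of mirror descent appear in [13, 15]. In our example the seed is correct and the optimization succeeds. What fails is the regularization: the trajectory activates many null coordinates on its way to the signal, and the noise then keeps them active.

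Sections 2 and 3 describe the model and the algorithms. Section 4 states the results and Section 5 proves them. Supporting lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf x_I$ for the restriction of $\mathbf x$ to a set of coordinates $I$, and $\operatorname{dist}(\mathbf x^\star,\mathbf x)=\min_\pm\|\mathbf x\pm\mathbf x^\star\|$. Inequalities between vectors are coordinatewise. The constants $c_0,C_0$ are absolute. The constants $c,C,k_0$ may depend on the noise level, and $c,C$ may change from line to line.

## 2 Sparse phase retrieval

Throughout, $\|\mathbf x^\star\|=1$ and $S$ is the support of $\mathbf x^\star$. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed, and are independent of the i.i.d. sensing vectors. The empirical risk is
$$
F(\mathbf x)=\frac1{4m}\sum_{j=1}^m\big((\mathbf A_j^\top\mathbf x)^2-Y_j\big)^2 .
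$$

For $\delta\le1/2$, let $\mathcal P(\delta)$ be the set of laws on $\mathbb R^n$ that have a density $1+g$ with respect to $\mathcal N(0,\mathbf I_n)$, where $\|g\|_\infty\le\delta$. Such a law results from keeping each Gaussian vector $\mathbf Z$ with probability $(1+g(\mathbf Z))/(1+\delta)$. The expected fraction discarded is less than $\delta$.

Let $\Delta=\mathbb E\mathbf A^{\otimes4}-\mathbb E\mathbf Z^{\otimes4}$, and write
$$
y=\mathbf x^\top\mathbf x^\star,\qquad \mu=3\|\mathbf x\|^2-1 .
$$
Up to a constant, the population risk $f=\mathbb EF$ is
$$
f(\mathbf x)=\tfrac34\|\mathbf x\|^4-\tfrac12\|\mathbf x\|^2-y^2+q(\mathbf x),\qquad
q(\mathbf x)=\tfrac14\Delta(\mathbf x,\mathbf x,\mathbf x,\mathbf x)-\tfrac12\Delta(\mathbf x,\mathbf x,\mathbf x^\star,\mathbf x^\star). \tag{2}
$$
Let $\mathbf e=\nabla F-\nabla f$ be the sampling error. Since $\nabla q=\Delta(\mathbf x-\mathbf x^\star,\mathbf x+\mathbf x^\star,\mathbf x,\cdot)$, Hölder's inequality gives
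$$
\nabla F=\mu\mathbf x-2y\mathbf x^\star+\nabla q+\mathbf e,\qquad
\|\nabla q\|\le3\delta\|\mathbf x\|\,\|\mathbf x-\mathbf x^\star\|\,\|\mathbf x+\mathbf x^\star\|. \tag{3}
$$

## 3 Mirror descent algorithms

A separable mirror map $\Phi(\mathbf x)=\sum_i\varphi(x_i)$ enters the algorithm only through $\psi=(\partial\varphi)^{-1}$.

**Definition 1.** A *link* is a non-decreasing, locally Lipschitz surjection $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Mirror descent has iterates $\mathbf X=\psi(\boldsymbol\theta)$, applied coordinatewise, where
$$
\tfrac{d}{dt}\boldsymbol\theta(t)=-\nabla F(\mathbf X(t))\qquad\text{or}\qquad
\boldsymbol\theta(t+1)=\boldsymbol\theta(t)-\eta_t\nabla F(\mathbf X(t)),
$$
and $\theta_i(0)=0$ whenever $X_i(0)=0$. A run is *admissible* if it is in continuous time, or if $0\le\eta_t\Lambda\le10^{-3}$ for all $t$. Here $\Lambda$ is the Lipschitz constant of $\psi$ on $\psi^{-1}([-6,6])$.

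The hyperbolic entropy has link $\beta\sinh\theta$. For $\beta\le1$, all steps $\eta_t\le1/7000$ are admissible, and the analysis in [20] likewise uses steps below a universal constant. Definition 1 also covers $\varphi(x)=|x|^p$ for $1<p\le2$. It covers $\varphi(x)=\tau|x|+x^2/2$ as well, whose link is soft thresholding and which gives the linearized Bregman method [11].

The initialization of [20] has a single non-zero coordinate:
$$
X_{I_0}(0)=\Big(\frac1{3m}\sum_jY_j\Big)^{1/2},\qquad I_0\in\arg\max_i\frac1m\sum_jY_jA_{ji}^2 . \tag{4}
$$
More generally, for a set of coordinates $H$, we call $\mathbf X(0)$ an *$H$-start* if it is non-negative, is supported in $H$, and satisfies $\frac13-k^{-3}\le\|\mathbf X(0)\|^2\le\frac12$.

## 4 Main results

The case $\ell=1$ of our first theorem is the example described in the introduction.

**Theorem 1.** *Let $k\ge k_0$, $1\le\ell\le c_0k$ and $n\ge2k$. There exist a unit vector $\mathbf x^\star$ with $k$ non-zero entries, all in $[\frac1{2\sqrt k},\frac{C_0}{\sqrt k}]$, and a sensing distribution in $\mathcal P(C_0\sqrt{\ell/k})$ with the following property. Let $H$ index the $\ell$ largest entries of $\mathbf x^\star$. If $m\ge k^{24}n^2\log^6n$, then, with probability at least $1-C/n$:*

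*(i) The $\ell$ highest scores in (4) belong to $H$, and (4) is an $H$-start.*

*(ii) Simultaneously for all links, all $H$-starts and all admissible runs,*
$$
\inf_{t\ge0}\ \operatorname{dist}(\mathbf x^\star,\mathbf X(t))\ge c\sqrt{\frac nm}.
$$

*(iii) Each such continuous-time run satisfies $\limsup_{t\to\infty}\|\mathbf X(t)-\mathbf x^\star\|\le C\sqrt{n\log n/m}$.*

For the hyperbolic entropy, no other coordinate of the support is a better seed.

**Theorem 2.** *In Theorem 1, let $\ell=1$ and $n\ge k^8$. On the same event, the bound (ii) holds for continuous-time mirror descent with link $\beta\sinh$, for every $\beta\le n^{-3}$, when $I_0$ in (4) is replaced by any element of $S$.*

With fewer measurements than unknowns, we obtain a bound over a finite horizon. In discrete time, the elapsed time is the sum of the step sizes used so far.

**Theorem 3.** *Let $k\ge k_0$ and $k^{26}\log^6n\le m\le n$, and put $N=\lfloor\sqrt m/(k^{12}\log^3n)\rfloor$. There exist a signal as in Theorem 1 and a distribution in $\mathcal P(C_0/\sqrt k)$ such that the following holds with probability at least $1-C/N$. Every admissible run with link $\beta\sinh$, $\beta\le n^{-3}$, and initialization (4) satisfies*
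$$
\operatorname{dist}(\mathbf x^\star,\mathbf X(t))\ge\frac{c\,m^{-1/4}}{k^6\log^{3/2}n}
$$
*as long as the elapsed time is at most $ck^{-3/2}\sqrt{m/\log n}\,\log(1/\beta)$.*

The last theorem is the converse. Its constants may also depend on $c_\star$.

**Theorem 4.** *Let $3\le k\le n$ and $c_\star\in(0,1]$. Let $\mathbf x^\star$ be a $k$-sparse unit vector whose non-zero entries have modulus at least $c_\star/\sqrt k$. Let $\alpha\in[1/k,1/2]$, let the sensing distribution belong to $\mathcal P(c\alpha)$, and let $m\ge Ck^8\log^6n$. With probability at least $1-n^{-10}$, the following holds for every $k$-sparse $\mathbf X(0)$ with $\|\mathbf X(0)\|^2\le\frac12$ and $|\mathbf X(0)^\top\mathbf x^\star|\ge\alpha$. Continuous-time mirror descent with $\varphi(x)=\tau|x|+x^2/2$ and $\tau=c_\star\alpha/(100\sqrt k)$ satisfies*
$$
\operatorname{dist}\big(\mathbf x^\star,\mathbf X(12\log m)\big)\le C\log(2/\alpha)\sqrt{\frac{k\log n}m}.
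$$

**The threshold is the initial overlap.** Take the signal of Theorem 1 and the start that is constant on $H$ with squared norm $1/3$. Its overlap with the signal is $\alpha\asymp\sqrt{\ell/k}$. From this start, one mirror map attains the sparse rate, up to $\log k$, on all of $\mathcal P(c\alpha)$. In the regime of Theorem 1, a single member of $\mathcal P(C\alpha)$ forces the dense rate on every link.

**Tuning and restarts.** Part (ii) is simultaneous, so the link, the steps and the stopping time may depend on the data and on $\mathbf x^\star$. By (iii), the best stopping time improves on not stopping by a factor of at most $C\sqrt{\log n}$. Restarting from the $\ell$ highest-scoring coordinates, as in [19], is defeated by a vanishing perturbation whenever $\ell=o(k)$.

**Explicit regularization tolerates a constant perturbation.** Consider the signals and sample sizes of Theorem 4, and a distribution in $\mathcal P(\delta)$ with $\delta$ a small constant. Following [5], let $\widehat{\mathbf M}$ maximize $\langle\frac1m\sum_jY_j\mathbf A_j\mathbf A_j^\top,\mathbf M\rangle$ over positive semidefinite $\mathbf M$ with trace one and $\sum_{i,l}|M_{il}|\le k$. The data matrix has mean $\mathbf I+2\mathbf x^\star\mathbf x^{\star\top}+\Delta(\mathbf x^\star,\mathbf x^\star,\cdot,\cdot)$. Comparing with $\mathbf M=\mathbf x^\star\mathbf x^{\star\top}$, on the event of Lemma 8 in Appendix B, gives
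$$
\mathbf x^{\star\top}\widehat{\mathbf M}\mathbf x^\star\ge1-3\delta-Ck\sqrt{\log n/m}.
$$
Keep the $k$ entries of largest modulus of the leading eigenvector and halve the result. This is a start for Theorem 4 with $\alpha=1/3$. Hence the sparse rate remains attainable in our example.

### 4.1 Proof ideas

The perturbation has two main parts. The first almost cancels the gradient that leads from $H$ to the rest of the support. That gradient is proportional to the initial overlap, so cancelling it requires only a small change of density. The second gives a block of null coordinates a very weak positive drift, which still exceeds what remains of the first gradient. All coordinates share one link, so the null coordinates become active before the rest of the support does.

The artificial drift is non-negative along the path and vanishes only on the line through $\mathbf x^\star$. Near that line, the noise gives a constant fraction of the null coordinates a positive drift of order $m^{-1/2}$. A separable mirror map changes the speed of a coordinate but never its direction. These coordinates therefore cannot return below order $m^{-1/2}$.

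For the converse, a sufficient initial overlap grows exponentially. The flow then converges before the perturbation can activate many coordinates.

## 5 Proofs

### 5.1 The construction

We treat Theorems 1–3 together. Let $N\ge k$, $n\ge k+N$ and $m\ge k^{24}N^2\log^6n$. Partition the coordinates into sets $H,T,B,R$ of sizes $\ell$, $d=k-\ell$, $N$ and $n-k-N$, and put $S=H\cup T$. In Theorems 1 and 2 we take $N=n-k$, so that $R$ is empty. We use without comment that $k\ge k_0$ is large and $c_0$ is small.

Let $\mathbf h=\mathbf 1_H/\sqrt\ell$ and $\mathbf u=\mathbf 1_T/\sqrt d$. Set
$$
K=10^5,\qquad a=K\sqrt{\ell/k}\le10^{-4},\qquad b=\sqrt{1-a^2},\qquad \mathbf x^\star=a\mathbf h+b\mathbf u .
$$
Define $\gamma$, $\rho$ and $\lambda\in(0,3a]$ by
$$
\gamma=\frac1{k^7N\log n},\qquad\rho=\frac\gamma k,\qquad 2ab-\lambda b^2-\frac{Kb^2}{k\sqrt d}=\rho .
$$
With $\omega=C\sqrt{\log n/m}$ as in Lemma 8, the assumption on $m$ gives
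$$
m^{-1/2}\le\frac{\gamma}{k^5\log^2n},\qquad\omega\le C\gamma k^{-5}. \tag{5}
$$
For $\mathbf x\in\mathbb R^n$, write
$$
s=\mathbf h^\top\mathbf x,\qquad r=\mathbf u^\top\mathbf x,\qquad w=\sum_{i\in B}x_i,\qquad Q=\|\mathbf x_S\|^2-y^2=\|\mathbf x_S-y\mathbf x^\star\|^2 .
$$
Finally, define the quartic forms
$$
G=Q\Big(\frac3{2k^2}\|\mathbf x_{S^c}\|^2-\gamma yw\Big),\qquad
p=-\lambda sr^3-\frac Kk\,s\sum_{i\in T}x_i^3+G .
$$

**Lemma 5.** *There is a law in $\mathcal P(C_0\sqrt{\ell/k})$ with $\mathbb E(\mathbf A^\top\mathbf x)^2=\|\mathbf x\|^2+k^{-2}Q$ and $\Delta(\mathbf x,\mathbf x,\mathbf x,\mathbf x)=4p(\mathbf x)$. Its density ratio depends only on $\mathbf A_S$ and $\sum_{i\in B}A_i$.*

This is our sensing distribution. Let $\partial_\star$ denote differentiation along $\mathbf x^\star$. Then $\Delta(\mathbf x,\mathbf x,\mathbf x^\star,\mathbf x^\star)=\partial_\star^2p/3$. Moreover $\partial_\star^2G=0$, because $Q$, $w$ and $\mathbf x_{S^c}$ are constant in that direction. Hence
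$$
\Delta(\mathbf x,\mathbf x,\mathbf x^\star,\mathbf x^\star)=-2\lambda(abr^2+b^2sr)-\frac{2K}{k\sqrt d}\big(ab\|\mathbf x_T\|^2+b^2sr\big). \tag{6}
$$
Put $b'=b^2-\lambda ab\in[0.9,1]$ and $\kappa=2Kab/(k\sqrt d)\le1/(10k)$. By (2), up to a constant,
$$
f=\tfrac34\|\mathbf x\|^4-\tfrac12\|\mathbf x\|^2-a^2s^2-\rho sr-b'r^2-\lambda sr^3-\frac Kk s\sum_{i\in T}x_i^3+\frac\kappa2\|\mathbf x_T\|^2+G. \tag{7}
$$
The coupling between $s$ and $r$, which is $2ab$ for Gaussian measurements, has been reduced to $\rho$.

Write $D_i=-\partial_iF$, $\mu_S=3\|\mathbf x_S\|^2-1$ and $\nu=\mu+3Q/k^2$. Fix an $S$-start with $\mathbf X(0)^\top\mathbf x^\star\le1/5$. This includes all $H$-starts and all $S$-starts with a single non-zero entry. Let $\mathcal K$ be the closed set defined by:

- (K1) $\mathbf x_S\ge0$ and $\|(\mathbf x_S-\mathbf h-\mathbf u)_+\|\le3$;
- (K2) $\mu_S\ge1/k$ or $\mathbf x_S\ge\mathbf X_S(0)$;
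- (K3) $\|\mathbf x_B\|_\infty\le k^3\gamma$;
- (K4) $\|\mathbf x_R\|_1\le2/\sqrt m$.

The sign and norm conditions are modelled on [20, Lemma 8]. Let $t_{\rm out}=\inf\{t:\|\mathbf X_R(t)\|_1>1/\sqrt m\}$, which is infinite when $R$ is empty.

**Lemma 6.** *On the event of Lemma 8, every admissible run from such a start stays in $\mathcal K$ for $t<t_{\rm out}$. On $\mathcal K$,*
$$
\tfrac12\le\|\mathbf x_S\|\le5,\qquad y\ge\frac1{3\sqrt k},\qquad\frac1{2k^2}\le\nu\le76,\qquad\|\mathbf e\|_\infty\le Ck^{3/2}\omega, \tag{8}
$$
*and the drifts satisfy*
$$
D_i\ge\Big(\frac{3K^2}{2k}-\mu\Big)x_i+\frac K{k\sqrt\ell}\sum_{l\in T}x_l^3\qquad(i\in H), \tag{9}
$$
$$
\frac{3r}{2\sqrt d}-(\mu+\kappa)x_i<D_i\le\frac{3r}{\sqrt d}-\mu x_i+\frac{15K}kx_i^2+\frac\rho2\qquad(i\in T), \tag{10}
$$
$$
D_i=-\nu x_i+\gamma yQ\,\mathbf 1\{i\in B\}-e_i\qquad(i\notin S). \tag{11}
$$

**Lemma 7.** *Let $\vartheta=\sigma/(1216\sqrt m)$, so that $\vartheta<\rho$. With probability at least $1-C/N$, the event of Lemma 8 holds and there is a set $B_+\subseteq B$, depending only on the data, with $|B_+|\ge cN$ and the following properties for all $i\in B_+$.*

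*(a) In any run as in Lemma 6, once $X_i\ge\vartheta$, this remains true until $t_{\rm out}$.*

*(b) If $\mathbf x\in\mathcal K$, $y\le1/4$ and $x_i\le\vartheta$, then $D_i\ge\sqrt k\rho/50$.*

Lemmas 5–7 are proved in Appendix A. In Sections 5.2 and 5.3 we work on the event of Lemma 7.

### 5.2 Proofs of Theorems 1 and 3

**Step 1: The initialization.** We have $\mathbb EY=1$ and
$$
\mathbb E[YA_i^2]=1+2(x_i^\star)^2+\Delta(\mathbf 1_{\{i\}},\mathbf 1_{\{i\}},\mathbf x^\star,\mathbf x^\star).
$$
By (6), this equals $1+2K^2/k$ on $H$ and is at most $1+3/k$ elsewhere. The empirical averages are within $\omega\le k^{-3}$ of their means, which proves (i).

**Step 2: The lower bound.** We show that
$$
\operatorname{dist}(\mathbf x^\star,\mathbf X(t))\ge c\sqrt{N/m}\qquad\text{for all }t<t_{\rm out}. \tag{12}
$$
Let $t_1$ be the first time at which $X_l\ge\rho$ for some $l\in T$. Before $\min\{t_1,t_{\rm out}\}$ we have $r\le\sqrt d\rho$, and so $0\le y\le5a+\sqrt d\rho\le1/4$. The error is then at least $3/4$. Also, (10) and $\mu\ge-1/4$ give $D_l\le4\rho$ for every $l\in T$.

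Suppose that $t_1<t_{\rm out}$ and that $X_i(t_1)<\vartheta$ for some $i\in B_+$. By Lemma 7(a), $X_i<\vartheta$ at all earlier times. By Lemma 7(b), at those times
$$
D_i\ge\sqrt k\rho/50\ge4\rho\ge\max_{l\in T}D_l .
$$
The dual variables on $B\cup T$ start at zero, so $\theta_i(t_1)\ge\max_{l\in T}\theta_l(t_1)$. Monotonicity of $\psi$ gives $X_i(t_1)\ge\rho>\vartheta$, a contradiction.

Thus all coordinates in $B_+$ are at least $\vartheta$ at time $t_1$, and they remain so until $t_{\rm out}$. The error is then at least $\vartheta\sqrt{|B_+|}$. This proves (12), and hence (ii).

**Step 3: The limit of the flow.** Here $R$ is empty. The trajectory $\mathbf X(t)$ is bounded, and so is $\boldsymbol\theta(t)$ because $\psi$ is onto. Almost everywhere,
$$
\frac d{dt}F(\mathbf X)\le-\frac1\Lambda\Big\|\frac d{dt}\mathbf X\Big\|^2 .
$$
On an orbit in the limit set of $\boldsymbol\theta(t)$, the value of $F$ is constant. Hence $\mathbf X$ is constant there, and so is $\frac d{dt}\boldsymbol\theta$, which must vanish by boundedness. Every limit point $\mathbf x\in\mathcal K$ of $\mathbf X(t)$ therefore satisfies $\nabla F(\mathbf x)=0$.

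Summing the strict inequality in (10) over $T$ gives $(\frac32-\mu-\kappa)r<0$, so $\mu>1$. By (3) and (8),
$$
\|\mu\mathbf x-2y\mathbf x^\star\|=O(\delta'),\qquad \delta'=C_0\sqrt{\ell/k}+C\sqrt n\,k^{3/2}\omega .
$$
The component of $\mathbf x$ orthogonal to $\mathbf x^\star$ is thus $O(\delta')$. As $\|\mathbf x\|^2>2/3$ and $y\ge0$, we get $y\ge1/2$, then $\mu=2+O(\delta')$, and finally $\|\mathbf x-\mathbf x^\star\|=O(\delta')$.

Put $\mathbf z=\mathbf x-\mathbf x^\star$. Since $\delta'$ and $kn\omega$ are small, (3) and Lemmas 8 and 9 give
$$
0=\langle\nabla F(\mathbf x),\mathbf z\rangle\ge\tfrac19\|\mathbf z\|^2-\omega\|\mathbf z\|_1-Ck\omega\|\mathbf z\|_1^2\ge\tfrac1{10}\|\mathbf z\|^2-\sqrt n\,\omega\|\mathbf z\| .
$$
This proves (iii) and completes the proof of Theorem 1.

**Step 4: The case $m\le n$.** Take $\ell=1$ and $N$ as in Theorem 3. Before $t_{\rm out}$, (8) and (11) give $|D_i|\le Ck^{3/2}\omega$ for $i\in R$. Within the stated horizon, and up to and including $t_{\rm out}$, we therefore have $|\theta_i|\le\frac12\log(1/\beta)$ on $R$. It follows that
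$$
\|\mathbf X_R\|_1\le\tfrac12n\sqrt\beta\le\frac1{2\sqrt m}.
$$
So $t_{\rm out}$ lies beyond the horizon, and (12) proves Theorem 3. ∎

### 5.3 Proof of Theorem 2

Here $H=\{1\}$, $s=X_1$ and $a^2=K^2/k$. It remains to treat a seed $i_0\in T$. Write $v=X_{i_0}$. We show that $v$ passes its mass to $s$ before it can activate the rest of the support.

Let $t_1$ be the first time at which a coordinate of $T\setminus\{i_0\}$ reaches $\rho$. Until then $r\le v/\sqrt d+\sqrt d\rho$, so $y\le1/4$ and the error is at least $3/4$. We may therefore assume $t_1<\infty$. On $[0,t_1]$, (8)–(10) give $\max\{s,v\}\ge1/3$ and
$$
D_1\ge\big(\tfrac32a^2-\mu\big)s+\frac Kkv^3,\qquad
D_{i_0}\le\big(\tfrac12a^2-\mu\big)v+4\rho,\qquad
D_l\le\frac{4v}k+4\rho \tag{13}
$$
for $l\in T\setminus\{i_0\}$. By (9) and (10), a positive coordinate in $S$ stays positive.

Let $L=\log(1/\beta)$ and $\theta_*=\operatorname{arcsinh}(\rho/\beta)$. Since $n\ge k^8$, we have $\rho\ge n^{-5/2}\ge\beta^{5/6}$, and hence $\theta_*\ge L/6$. Define
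$$
J(x)=\int_x^\infty\frac{dz}{z\sqrt{z^2+\beta^2}},\qquad\Gamma=J(v)-J(s).
$$
Then $J(x)\le1/x$ for $x>0$, and $J(x)\ge1/(2x)$ for $x\ge\beta$. Along the flow, $\frac d{dt}J(X_i)=-D_i/X_i$. The terms containing $\mu$ cancel in $\Gamma'$, and (13) gives
$$
\Gamma'\ge\frac{a^2}2+\frac{Kv^3}{ks}\qquad\text{whenever }s>0\text{ and }v\ge k\rho. \tag{14}
$$
Both stages below are understood to end at $t_1$ if it comes first.

**Stage (i): $s$ catches up with $v$.** While $s\le\beta$, we have $D_1\ge K/(54k)$. So $s$ reaches $\beta$ within time $54k/K$, and at that moment $\Gamma\ge-1/\beta$. While $\Gamma\le0$, we have $s\le v$, $v\ge1/3$ and $1/s\ge|\Gamma|$. Then (14) gives $\Gamma'\ge\frac K{27k}(1+|\Gamma|)$. Thus $\Gamma$ reaches zero at a time $t_0\le100kL/K$.

**Stage (ii): $v$ decays.** If $v<k\rho$, then $s\ge1/3$ and $\Gamma>\frac1{2k\rho}-3\ge\frac1{3k\rho}$. Hence (14) applies whenever $\Gamma\le\frac1{3k\rho}$, and for $t\ge t_0$,
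$$
\frac1{v(t)}\ge\Gamma(t)\ge\min\Big\{\frac{a^2(t-t_0)}2,\ \frac1{3k\rho}\Big\}.
$$
Using $v\le5$ up to time $t_0+a^{-2}$, and this bound afterwards, we obtain
$$
\int_0^{t_1}v\,dt\le\frac{500kL}K+\frac{5+2L}{a^2}+3k\rho t_1\le\frac{501kL}K+3k\rho t_1 .
$$

Integrating the last inequality in (13) now gives
$$
\theta_*\le\frac{2004L}K+16\rho t_1\le\frac{\theta_*}2+16\rho t_1,
$$
so $t_1\ge\theta_*/(32\rho)$. If $X_i(t_1)<\vartheta$ for some $i\in B_+$, Lemma 7 yields $\theta_i(t_1)\ge\sqrt k\rho t_1/50\ge\theta_*$. Then $X_i(t_1)\ge\rho$, a contradiction. We conclude as in Step 2. ∎

### 5.4 Proof of Theorem 4

We work on the event of Lemma 8. Replacing $\mathbf x^\star$ by $-\mathbf x^\star$ if necessary, assume $y(0)\ge\alpha$. Write $\delta=c\alpha$, $\mathbf z=\mathbf X-\mathbf x^\star$ and $M=2k+k\log^2(2/\alpha)$. By the assumption on $m$, the quantity $M^2\omega\log m$ is at most a small constant times $\tau$.

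Let $\mathcal J(t)$ consist of $S$, the support of $\mathbf X(0)$, and all $i$ for which $|\theta_i|$ has reached $\tau$ by time $t$. This set contains the support of $\mathbf z(t)$. Let $\bar t$ be the supremum of the times $t\le12\log m$ with $|\mathcal J(t)|\le M$.

Before $\bar t$, and while $\|\mathbf X\|\le2$, (3) and Lemma 8 give
$$
\|\nabla q\|\le18\delta\|\mathbf z\|,\qquad\|\mathbf e\|_\infty\le24M^{3/2}\omega,\qquad
|\langle\mathbf e,\mathbf z\rangle|\le\sqrt M\omega\|\mathbf z\|+20M^2\omega\|\mathbf z\|^2. \tag{15}
$$
The two stages below keep $\|\mathbf X\|<2$, so (15) holds throughout $[0,\bar t)$.

**Stage (i): Growth of the overlap.** Soft thresholding satisfies $\|\boldsymbol\theta-\mathbf X\|_\infty\le\tau$ and $\frac d{dt}\frac12\|\mathbf X\|^2=\langle\mathbf X,\frac d{dt}\boldsymbol\theta\rangle$. Put $\tilde y=\boldsymbol\theta^\top\mathbf x^\star$, so that $|\tilde y-y|\le\alpha/100$. By (3) and (15),
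$$
\frac d{dt}\frac{\|\mathbf X\|^2}2\le-\mu\|\mathbf X\|^2+2y^2+\frac\alpha{100},\qquad
\frac{d\tilde y}{dt}\ge3(1-\|\mathbf X\|^2)y-\frac\alpha{100}.
$$
While $0\le y\le1/3$, the first inequality preserves $\|\mathbf X\|^2\le1/2$. Since $\tilde y(0)\ge0.99\alpha$, the second gives $\tilde y'\ge\tilde y$, and in particular keeps $y$ positive. Unless $\bar t$ comes first, we reach $y\ge1/3$ at a time $t_1\le\log(1/\alpha)$. At that time $\|\mathbf z\|^2\le5/6$.

**Stage (ii): Linear convergence.** As in [20], we combine the Bregman divergence with a quantitative form of variational coherence [22]. The divergence is
$$
D_\Phi=\tfrac12\|\mathbf z\|^2+\sum_{i\in S}\big(\tau|x_i^\star|-(\theta_i-X_i)x_i^\star\big),
\qquad \frac d{dt}D_\Phi=-\langle\nabla F,\mathbf z\rangle .
$$
The $i$-th summand lies in $[0,2\tau|x_i^\star|]$ and vanishes if $X_ix_i^\star>0$. Otherwise $|z_i|\ge|x_i^\star|\ge100\tau$. Therefore
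$$
0.5\|\mathbf z\|^2\le D_\Phi\le0.52\|\mathbf z\|^2,
$$
and $D_\Phi(t_1)<0.45$. As long as $D_\Phi\le0.45$, Lemma 9 and (15) give
$$
\frac d{dt}D_\Phi\le-\tfrac1{10}\|\mathbf z\|^2+\sqrt M\omega\|\mathbf z\|\le-\tfrac1{11}D_\Phi+5M\omega^2 .
$$
So $D_\Phi\le0.45$ persists, and
$$
\|\mathbf z(t)\|^2\le e^{-(t-t_1)/11}+110M\omega^2\qquad(t_1\le t\le\bar t). \tag{16}
$$

**Counting the active coordinates.** The two stages imply $\int_0^{\bar t}\|\mathbf z\|\,dt\le C\log(2/\alpha)$. Consider a coordinate outside $S$ and outside the support of $\mathbf X(0)$. Until it joins $\mathcal J$, it obeys $\theta_i'=-\partial_iq-e_i$. Since $\int_0^{\bar t}|e_i|\,dt\le\tau/2$, joining requires $\int_0^{\bar t}|\partial_iq|\,dt\ge\tau/2$. By Minkowski's inequality, the number of such coordinates is at most
$$
\frac4{\tau^2}\Big(\int_0^{\bar t}\|\nabla q\|\,dt\Big)^2\le Ck\frac{\delta^2}{\alpha^2}\log^2(2/\alpha)\le k\log^2(2/\alpha).
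$$
Thus $|\mathcal J(\bar t)|\le M$. By continuity, $\mathcal J$ is unchanged for a short time after $\bar t$, which forces $\bar t=12\log m$. As $t_1\le\log m$, the theorem follows from (16). ∎

## 6 Conclusion

The Gaussian guarantee of [20] cannot be extended to all densities within a factor $1\pm C_0k^{-1/2}$ of the Gaussian one, even if the separable mirror map and the stopping time are chosen by an oracle. The covariance of our example is within $k^{-2}$ of the identity. This is far inside the tolerance of order $k^{-1/2}$, up to logarithms, assumed for linear regression in [16]. In phase retrieval, the fourth moments also determine which coordinates the algorithm visits, and the error reflects those visits.

The results have several restrictions. The distribution is tailored to the signal. The bound over all times needs $m$ to exceed $n^2$ by powers of $k$ and $\log n$, which we have not optimized. Non-separable mirror maps, momentum and large steps are not covered. Finally, Theorem 4 uses an $\ell_1+\ell_2^2$ mirror map, and the exact tolerance of the hyperbolic entropy may be smaller.

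## Appendix A: Proofs of supporting lemmas

**Proof of Lemma 5.** Let $V$ be spanned by the coordinates in $S$ and by $\mathbf 1_B$. For each form of degree $j$ on $V$, there is an element $g_j$ of the $j$-th Hermite chaos on $V$ such that $\mathbb E[g_j(\mathbf Z)(\mathbf Z^\top\mathbf x)^j]$ equals that form. Its $L^2$ norm is the Frobenius norm of the symmetric coefficient tensor divided by $\sqrt{j!}$.

Choose $g_2$ for the form $k^{-2}Q$. Choose $g_4$ for the form
$$
4p-6k^{-2}Q\|\mathbf x\|^2=-4\lambda sr^3-\frac{4K}ks\sum_{i\in T}x_i^3-4\gamma Qyw-6k^{-2}Q\|\mathbf x_S\|^2 ,
$$
which depends only on the projection of $\mathbf x$ onto $V$. We have $\mathbb E[g_2(\mathbf Z)(\mathbf Z^\top\mathbf x)^4]=6k^{-2}Q\|\mathbf x\|^2$. Hence the signed density $1+g_2+g_4$ has the required moments. Frobenius norms are submultiplicative under products of forms, so
$$
\|g_2+g_4\|_{L^2}\lesssim\lambda+\frac K{\sqrt k}+\gamma\sqrt{kN}+\frac1k\lesssim a .
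$$

A standard duality argument makes the perturbation bounded. For polynomials $\pi$ of degree at most four, Gaussian hypercontractivity [8, Chapter 5] gives $\|\pi\|_{L^4}\le9\|\pi\|_{L^2}$. Hölder's inequality then gives $\|\pi\|_{L^2}\le81\|\pi\|_{L^1}$. By the Hahn–Banach theorem, the functional $\pi\mapsto\mathbb E[(g_2+g_4)\pi]$ on such polynomials on $V$ is represented by a function $g$ on $V$ with
$$
\|g\|_\infty\le81\|g_2+g_4\|_{L^2}.
$$
Integrating out $V^\perp$ shows that $g$ and $g_2+g_4$ have the same moments of order at most four on $\mathbb R^n$. So $1+g$ is the required density. ∎

**Proof of Lemma 6.**

**Step 1: The bounds (8).** Conditions (K1) and (K2) give $\frac12\le\|\mathbf x_S\|\le5$. Non-negativity then gives $y\ge1/(3\sqrt k)$ and $s+r\ge1/(2\sqrt k)$. By (K3), (K4) and (5),
$$
\|\mathbf x_{S^c}\|_1\le\frac2{k^4\log n},\qquad\|\mathbf x_{S^c}\|^2\le\frac{2\gamma}k,\qquad 0\le\mu-\mu_S\le\frac1{10k}. \tag{17}
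$$
In particular $\mu\le75$ and $\nu\le76$. Lemma 8 gives $\|\mathbf e\|_\infty\le Ck^{3/2}\omega\le\gamma k^{-3}$.

The lower bound on $\nu$ is clear if $\mu_S\ge1/k$. Otherwise $\mathbf x_S\ge\mathbf X_S(0)\ge0$, so
$$
\|\mathbf x_S-\mathbf X_S(0)\|^2\le\|\mathbf x_S\|^2-\|\mathbf X(0)\|^2\le1/k .
$$
Then $y\le1/4$, $Q\ge1/4$ and $\mu\ge-3k^{-3}$. This again gives $\nu\ge1/(2k^2)$.

**Step 2: The drifts.** Differentiating (7) gives (11), together with
$$
\begin{aligned}
D_i&=-\mu x_i+\frac1{\sqrt\ell}\Big(2a^2s+\rho r+\lambda r^3+\frac Kk\sum_{l\in T}x_l^3\Big)+E_i&&(i\in H),\\
D_i&=-(\mu+\kappa)x_i+\frac1{\sqrt d}\big(\rho s+2b'r+3\lambda sr^2\big)+\frac{3K}ksx_i^2+E_i&&(i\in T).
\end{aligned}
$$
Here $E_i=-\partial_iG-e_i$. By (17),
$$
|E_i|\le C\gamma k^{-3}<\frac\rho{2k}\le\frac{\rho(s+r)}{\sqrt k}.
$$
On $H$ we absorb $E_i$ into $(\frac12a^2s+\rho r)/\sqrt\ell$ and use $a^2s/\sqrt\ell\ge K^2x_i/k$. This gives (9). On $T$ we absorb $E_i$ into $(\rho s+0.3r)/\sqrt d$, which gives the lower bound in (10). The upper bound in (10) follows from $2b'+3\lambda sr\le3$.

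Since $r/\sqrt d\ge x_i/k$ on $T$, and $\lambda\le3\cdot10^{-4}$, the same formulas yield
$$
\Big(\frac1k-\mu_S\Big)x_i\le D_i\le-\mu x_i+(2\|\mathbf x_S\|+1)(h_i+u_i)\qquad(i\in S). \tag{18}
$$
In particular, $\|\mathbf D_S\|\le400$.

**Step 3: Invariance.** By monotonicity and the Lipschitz bound on $\psi$, an admissible step from $\mathbf x\in\mathcal K$ has the form
$$
x_i^+=x_i+\tilde\eta_iD_i,\qquad0\le\tilde\eta_i\le10^{-3}. \tag{19}
$$
Indeed, $|x_i|\le5$ and $|D_i|\le400$, so the step cannot leave $[-6,6]$. We check that (19) preserves (K1)–(K3).

*(K1).* Non-negativity is preserved by (18). If $\|(\mathbf x_S-\mathbf h-\mathbf u)_+\|<2$, one step increases this norm by at most $0.4$. Otherwise $\|\mathbf x_S\|\ge2$, so $\mu\ge2\|\mathbf x_S\|+1$. Then (18) gives
$$
x_i^+-h_i-u_i\le(1-\tilde\eta_i\mu)(x_i-h_i-u_i),
$$
and the norm does not increase.

*(K2).* If $\mu_S<1/k$, then (18) gives $\mathbf x_S^+\ge\mathbf x_S\ge\mathbf X_S(0)$. Otherwise $x_i^+\ge\big(1-10^{-3}(\mu_S-1/k)\big)x_i$ on $S$. Hence
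$$
\mu_S^+-1/k\ge\big(1-0.006\|\mathbf x_S\|^2\big)(\mu_S-1/k)\ge0 .
$$

*(K3).* For $i\in B$ we have $|\gamma yQ-e_i|\le126\gamma\le\nu k^3\gamma$. Hence $|x_i^+|\le(1-\tilde\eta_i\nu)|x_i|+\tilde\eta_i\nu k^3\gamma\le k^3\gamma$.

Condition (K4) holds before $t_{\rm out}$ by definition. This proves the discrete-time claim.

In continuous time, the dual vector field is locally Lipschitz. On compact intervals before $t_{\rm out}$, the flow is therefore the uniform limit of its Euler schemes. For small steps these are admissible and satisfy (K4). As $\mathcal K$ is closed, the flow stays in $\mathcal K$. In particular, it cannot blow up before $t_{\rm out}$. ∎

**Proof of Lemma 7.** Put $U_j=\mathbf A_j^\top\mathbf x^\star$ and
$$
\xi_i=\frac1m\sum_j\varepsilon_jU_jA_{ji},\qquad\zeta_i=\frac1m\sum_jU_j^3A_{ji},\qquad
B_+=\Big\{i\in B:\ \xi_i\ge\frac\sigma{\sqrt m},\ |\zeta_i|\le\frac\sigma{50\sqrt m}\Big\}.
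$$
For $i\in B$ we have $\mathbb E\zeta_i=\partial_ip(\mathbf x^\star)=0$, because $Q(\mathbf x^\star)=0$.

**Step 1: The size of $B_+$.** By Lemma 5, for $i\in B$ we may write
$$
A_{ji}=Z_{ji}+V_j,\qquad V_j=\frac1N\sum_{l\in B}(A_{jl}-Z_{jl}),
$$
where the $Z_{ji}$ are i.i.d. standard Gaussian and independent of all $(U_j,\varepsilon_j)$. The contributions of the $V_j$ to $\xi_i$ and $\zeta_i$ do not depend on $i$. They have mean zero and variance at most $C/(mN)$. With probability $1-C/N$, both are at most $\sigma/(100\sqrt m)$ in modulus.

Given $(U_j,\varepsilon_j)_j$, the remaining parts of $\sqrt m(\xi_i,\zeta_i)$ are i.i.d. centered Gaussian pairs. Their covariance is the empirical second moment matrix of $(\varepsilon_jU_j,U_j^3)$. Its mean is $\operatorname{diag}(\sigma^2,\mathbb EU^6)$, where $7\le\mathbb EU^6\le23$. By Chebyshev's inequality, its eigenvalues lie in $[c,C]$ with probability $1-C/m$. Each pair then falls in $[2\sigma,\infty)\times[-\sigma/100,\sigma/100]$ with probability at least $c$. A second application of Chebyshev's inequality gives $|B_+|\ge cN$ with probability $1-C/N$.

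**Step 2: The drift on $B_+$.** Let $i\in B_+$ and $\mathbf x\in\mathcal K$. Since $0\le y\le5$,
$$
-e_i(y\mathbf x^\star)=y\xi_i-(y^3-y)\zeta_i\ge\frac{\sigma y}{2\sqrt m}.
$$
By Lemma 8 and (17),
$$
|e_i(\mathbf x)-e_i(y\mathbf x^\star)|\le Ck\omega\Big(\sqrt{kQ}+\frac2{k^4\log n}\Big)\le\frac{\gamma yQ}2+\frac{Ck^3\omega^2}{\gamma y}+\frac C{k^3\sqrt m}.
$$
By (5) and $y\ge1/(3\sqrt k)$, the last two terms sum to at most $Ck^{-3/2}/\sqrt m\le\sigma y/(4\sqrt m)$. So (11) gives
$$
D_i\ge-\nu x_i+\frac{\gamma yQ}2+\frac{\sigma y}{4\sqrt m}.
$$
If $y\le1/4$, then $Q\ge1/8$ and $\gamma yQ/2\ge\sqrt k\rho/48$. Since $76\vartheta\le\rho$, this proves (b).

If $y>1/4$, the last term is at least $76\vartheta$. In both cases, therefore, $D_i\ge\nu(\vartheta-x_i)$. By (19),
$$
x_i^+-\vartheta\ge(1-\tilde\eta_i\nu)(x_i-\vartheta).
$$
This proves (a) in discrete time. Euler approximation, as in Lemma 6, proves it in continuous time. ∎

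## Appendix B: Technical lemmas

**Lemma 8.** *Let the sensing distribution belong to $\mathcal P(1/2)$, and let $n\ge3$, $m\ge\log^6n$ and $\omega=C\sqrt{\log n/m}$. The following holds with probability at least $1-n^{-10}$. The average of the $Y_j$ and all entries of $\frac1m\sum_jY_j\mathbf A_j\mathbf A_j^\top$ are within $\omega$ of their means, and $\|\mathbf e(\mathbf x^\star)\|_\infty\le\omega$. Moreover, whenever $\mathbf x$, $\mathbf x'$ and $\mathbf x^\star$ have $\ell_1$-norm at most $\varrho$,*
$$
\|\mathbf e(\mathbf x)\|_\infty\le3\varrho^3\omega,\qquad\|\mathbf e(\mathbf x)-\mathbf e(\mathbf x')\|_\infty\le5\varrho^2\omega\|\mathbf x-\mathbf x'\|_1 .
$$

*Proof.* Let $\mathcal E=\frac1m\sum_j\mathbf A_j^{\otimes4}-\mathbb E\mathbf A^{\otimes4}$ and $\mathbf W=\frac1m\sum_j\varepsilon_j\mathbf A_j\mathbf A_j^\top$. Then
$$
\mathbf e(\mathbf x)=\mathcal E(\mathbf x,\mathbf x,\mathbf x,\cdot)-\mathcal E(\mathbf x,\mathbf x^\star,\mathbf x^\star,\cdot)-\mathbf W\mathbf x .
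$$
As $\varrho\ge1$, it suffices to bound by $\omega$ the entries of $\mathcal E$, $\mathbf W$ and $\mathbf W\mathbf x^\star$, and the other deviations in the statement. Each is an average of i.i.d. centered variables $\chi_j$. Gaussian moment bounds and Hölder's inequality give $\|\chi_j\|_{L^p}\le Cp^2$ for all $p\ge2$.

Rosenthal's inequality [14], with the constants of [12, Theorem 4.1], gives
$$
\Big\|\sum_j\chi_j\Big\|_{L^p}\le C\big(\sqrt{pm}\,\|\chi_1\|_{L^2}+p\,m^{1/p}\|\chi_1\|_{L^p}\big).
$$
For $p=20\log n$ and $m\ge\log^6n$, the right side is at most $C\sqrt{m\log n}$. By Markov's inequality, each average exceeds $\omega$ in modulus with probability at most $n^{-20}$. A union bound completes the proof. ∎

The last lemma is a population version of the local curvature condition of [4].

**Lemma 9.** *If $\mathbf z=\mathbf x-\mathbf x^\star$ satisfies $\|\mathbf z\|^2\le0.9$, then $\langle\mu\mathbf x-2y\mathbf x^\star,\mathbf z\rangle\ge\|\mathbf z\|^2/8$.*

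*Proof.* With $\chi=\mathbf z^\top\mathbf x^\star$, the inner product equals
$$
2\|\mathbf z\|^2+3\|\mathbf z\|^4+9\chi\|\mathbf z\|^2+4\chi^2 .
$$
Minimizing over $\chi$ gives the lower bound $\big(2-\frac{33}{16}\|\mathbf z\|^2\big)\|\mathbf z\|^2\ge\|\mathbf z\|^2/8$. ∎
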